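\documentclass{article}
\usepackage{fullpage}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{\left\|#1\right\|_{\mathcal P}}

\title{A Short Convergence Proof for Computation and Communication Decoupled Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CoCoD-SGD hides the cost of communication in distributed training by letting workers take local steps while their models are being averaged. Its convergence theorem for smooth nonconvex objectives, due to Shen, Xu, Liu, Liang and Cheng, was proved by coupling the disagreement among workers with the gradient norms along the trajectory. We give a short, self-contained proof without this coupling. The largest disagreement is bounded by one application of the triangle inequality, after which the usual descent argument for SGD finishes the proof. We obtain the original bound with its exact constants and with unequal batch sizes, and we remove the loss factor on its left-hand side. We also show that a step-size restriction, used in the original proof but missing from the statement, is necessary for that statement.
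\end{abstract}

\section{Introduction}

In synchronous distributed SGD, workers stop computing whenever they communicate. Computation and communication decoupled SGD (CoCoD-SGD), introduced by \citet{shen}, avoids the wait. Each worker takes $k$ local steps while an average of the models is being formed, and then adds its own progress to that average. The main theorem of \citet{shen} shows that the method keeps the convergence rate of mini-batch SGD, even if the workers have different data and different batch sizes.

The difficulty is that the average is already out of date when it arrives, so the local models need never agree again after the first step. Their disagreement has to be controlled without convexity and without a bound on the gradients. The original proof bounds it by the distance the workers have recently travelled. That distance depends on $\|\nabla f\|$, the quantity the theorem is meant to bound, so two estimates must be summed over time and solved together.

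We split each stochastic gradient just once, as
\[
\text{common gradient}+\text{heterogeneity}+\text{bias}+\text{noise}.
\]
The first term moves all workers equally, so it does not affect their disagreement. The second has average zero, so it does not affect the average model. The third is at most $L$ times the disagreement. Hence the largest disagreement $R$ satisfies a scalar inequality $R\le 2k\gamma LR+\text{constant}$, where $\gamma$ is the learning rate, and the average model runs SGD with a bias of size at most $LR$.

This note makes three contributions:
\begin{itemize}
\item It proves the main theorem of \citet{shen} from the triangle inequality, orthogonality, and the quadratic upper bound for smooth functions.
\item The same proof replaces their factor $D_1<1$ by $1$, halves the constant in their corollary, and gives a bound on a range of learning rates more than twice as long.
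\item It identifies exactly the learning rates for which the original inequality is valid.
\end{itemize}

\section{Related work}

Following the average of the local models is a standard technique for decentralized SGD and Local-SGD \citep{lian,stich}. Our descent step is also standard. It is the argument of \citet{ghadimi} with a bias term, as in \citet{shen} and \citet{ajalloeian}. The analyses differ mainly in how they bound the disagreement.

Short bounds that are uniform in time are known under stronger assumptions. Bounded second moments of the stochastic gradients give one at once. This assumption is used for Local-SGD by \citet{stich} and \citet{yurestart}, and for delayed averaging by \citet{zhu} and \citet{maziane}. \citet{woodworth} obtain a uniform bound for Local-SGD using convexity. Neither assumption is available here.

Without these assumptions, \citet{wang} analyze the related Overlap-Local-SGD, and \citet{zhou} analyze a decentralized method that becomes CoCoD-SGD with equal weights when the mixing matrix is uniform. The latter result allows more general noise and heterogeneity, and has larger constants. Both proofs, like that of \citet{shen}, bound the summed disagreement in terms of the summed gradient norms and absorb these in the descent inequality.

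Closest to our argument is the analysis of Local-SGD with momentum by \citet{yumomentum}. They centre the local gradients, which keeps $\|\nabla f\|$ out of the disagreement bound, and we borrow this idea. They treat equal weights and averaging without delay. Their proof uses a separate estimate for the dispersion of the local gradients (their Lemma~2) and then sums the disagreement over time. We need neither step: we discard the common gradient before estimating anything, and look only at the time of largest disagreement. Bounding a maximum by a fraction of itself is, of course, a classical device.

\section{Algorithm}

This section recalls the setting and the method of \citet{shen}.

\subsection{Preliminary}

\subsubsection{Problem Definition}
There are $N$ workers. Worker $i$ has a finite dataset $\mathcal D_i$, a local loss $f_i(x)=\E_{\xi\sim\mathcal D_i}f_i(x,\xi)$, and a batch size $M_i$. The goal is to minimize
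\[
f(x)=\sum_{i=1}^N p_if_i(x),\quad x\in\mathbb R^d,
\qquad\text{where}\quad p_i=\frac{M_i}{M},\quad M=\sum_{i=1}^N M_i .
\]
Under the proportional sampling rule of CoCoD-SGD, $p_i$ is also the fraction of the data held by worker $i$.

\subsubsection{Notations}
\begin{itemize}
\item We write $\|\cdot\|$ for the Euclidean norm and $f^*>-\infty$ for the infimum of $f$.
\item For a family $u=(u^1,\dots,u^N)$ of random vectors, one for each worker, we put
\[
\bar u=\sum_{i=1}^N p_iu^i,
\qquad
\rms{u}=\Big(\sum_{i=1}^N p_i\,\E\|u^i\|^2\Big)^{1/2}.
\]
This is an $L^2$ norm, so it obeys the triangle inequality.
\item Subtracting a vector from a family means subtracting it from each member. The usual decomposition into squared mean and variance reads
\begin{equation}\label{eq:pyth}
\rms{u}^2=\E\|\bar u\|^2+\rms{u-\bar u}^2 .
\end{equation}
\end{itemize}

\subsection{Computation and Communication Decoupled Stochastic Gradient Descent}

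At step $t$, worker $i$ holds a model $x_t^i$ and computes
\[
G_t^i=\frac1{M_i}\sum_{j=1}^{M_i}\nabla f_i(x_t^i,\xi_t^{i,j}),
\qquad \xi_t^{i,j}\sim\mathcal D_i .
\]
The average model is $\hat x_t=\sum_ip_ix_t^i$, and all workers start at the same point $\hat x_0$. Given a learning rate $\gamma>0$ and a period $k\ge1$, the round that begins at $r\in\{0,k,2k,\dots\}$ produces
\begin{equation}\label{eq:alg}
x_t^i=x_r^i-\gamma\sum_{\tau=r}^{t-1}G_\tau^i\quad(r<t<r+k),
\qquad\qquad
x_{r+k}^i=\hat x_r-\gamma\sum_{\tau=r}^{r+k-1}G_\tau^i .
\end{equation}
We use only two consequences of this rule.
\begin{itemize}
\item \textbf{The average takes gradient steps.} Averaging \eqref{eq:alg} over the workers shows that, for every $t$,
\begin{equation}\label{eq:mean}
\hat x_{t+1}=\hat x_t-\gamma\bar G_t .
\end{equation}
\item \textbf{The workers share a recent starting point.} For every $t$ there is an $s\ge0$, with $0\le t-s\le 2k-1$, such that
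\begin{equation}\label{eq:window}
x_t^i=\hat x_s-\gamma\sum_{\tau=s}^{t-1}G_\tau^i\qquad\text{for all }i.
\end{equation}
For $t<k$, take $s=0$. For $r\le t<r+k$ in a later round, take $s=r-k$ and substitute the formula for $x_r^i$ from the preceding round.
\end{itemize}

\section{Theoretical Analysis}

We state the results here and prove them in the appendix.

\subsection{Main Results}

The assumptions are those of \citet{shen}.

\begin{assumption}\label{ass}
For all $i$ and all $x,y\in\mathbb R^d$:
\begin{itemize}
\item[(1)] \textbf{Smoothness:} $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$.
\item[(2)] \textbf{Unbiasedness:} $\E_{\xi\sim\mathcal D_i}\nabla f_i(x,\xi)=\nabla f_i(x)$.
\item[(3)] \textbf{Bounded variance:}
\[
\E_{\xi\sim\mathcal D_i}\|\nabla f_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2,
\qquad
\sum_{l=1}^N p_l\|\nabla f_l(x)-\nabla f(x)\|^2\le\zeta^2 .
\]
\item[(4)] \textbf{Independence:} the samples $\xi_t^{i,j}$ are mutually independent.
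\end{itemize}
\end{assumption}

We keep their constants $D_1,D_2$ and add one abbreviation:
\[
D_2=\frac{8\gamma^2L^2k}{1-16\gamma^2k^2L^2},
\qquad D_1=1-2kD_2,
\qquad V=\frac{N\sigma^2}{M}+2k\zeta^2 .
\]

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold and let $4\gamma kL<1$. Then for every $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\hat x_t)\|^2
\le\frac{2(f(\hat x_0)-f^*)}{T\gamma}+D_2V+\frac{\gamma L\sigma^2}{M}.
\end{equation}
\end{theorem}

Since $D_1\le1$, the inequality remains true when its left-hand side is multiplied by $D_1$. That weaker inequality is Theorem~1 of \citet{shen}; Remark~\ref{rem:step} discusses the condition on $\gamma$. Their Corollary~2 follows as well, with the constant $2$ in place of $4$.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold with $\sigma>0$, and suppose that
\[
\gamma=\frac1\sigma\sqrt{\frac MT},
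\qquad
T\ge\max\Big\{\frac{48ML^2k^2}{\sigma^2},\ \frac{144M^3L^2k^2V^2}{\sigma^6}\Big\}.
\]
Then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\hat x_t)\|^2\le\frac{2\sigma(f(\hat x_0)-f^*+L)}{\sqrt{TM}} .
\]
\end{corollary}

\begin{remark}[the condition on the learning rate loses nothing]\label{rem:step}
The original statement asks only for $\gamma\le1/L$, but its proof divides an inequality by $1-16\gamma^2k^2L^2$ and so needs $4\gamma kL<1$. At $4\gamma kL=1$ the constants are undefined, and for every larger $\gamma$ the inequality is false.

To see this, take $d=1$ and two workers, each with one data point and batch size one. Let
\[
f_1(x)=\tfrac L2x^2+x,\qquad f_2(x)=\tfrac L2x^2-x,\qquad \hat x_0=0 .
\]
Assumption~\ref{ass} holds with $\sigma=0$ and $\zeta=1$. By \eqref{eq:mean}, $\hat x_{t+1}=(1-\gamma L)\hat x_t$, so the average stays at the minimizer $0$. The left-hand side of \eqref{eq:main} is therefore zero, with or without $D_1$. The right-hand side is $2kD_2$, which is negative when $4\gamma kL>1$. Thus Theorem~\ref{thm} covers every learning rate for which the original statement is true.
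\end{remark}

\begin{remark}[larger learning rates]
With a different constant, the proof reaches further. Put $w=2k-1$ and assume only that $\gamma Lw<1$. Solving \eqref{eq:key} below for $R$ and inserting the result in \eqref{eq:descent} gives \eqref{eq:main} with $D_2V$ replaced by
\[
\frac{\gamma^2L^2\big(w\zeta+\sigma\sqrt{wN/M}\big)^2}{(1-\gamma Lw)^2}.
\]
\end{remark}

\section{Conclusion}

The convergence of CoCoD-SGD follows from one scalar inequality for the largest disagreement and the standard descent step. The proof needs no bound on accumulated gradients, no recursion or double sum over time, and no absorption of gradient norms. The last of these was the source of the factor $D_1$, which is why the shorter proof also gives a stronger bound.

\newpage
\appendix
\section*{Appendix: proofs}

Let $R=\max_{0\le t<T}\rms{x_t-\hat x_t}$, which is finite because the datasets are finite. For $t<T$, write
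\[
G_t^i=
\underbrace{\nabla f(\hat x_t)}_{g_t}
+\underbrace{\nabla f_i(\hat x_t)-\nabla f(\hat x_t)}_{h_t^i}
+\underbrace{\nabla f_i(x_t^i)-\nabla f_i(\hat x_t)}_{b_t^i}
+\underbrace{G_t^i-\nabla f_i(x_t^i)}_{n_t^i}.
\]
Then $\bar h_t=0$, and Assumption~\ref{ass} gives $\rms{h_t}\le\zeta$ and $\rms{b_t}\le LR$.

For the noise, order the samples lexicographically by $(t,i,j)$. Given the preceding samples, each error $\nabla f_i(x_t^i,\xi_t^{i,j})-\nabla f_i(x_t^i)$ has mean zero and second moment at most $\sigma^2$. The errors are therefore orthogonal, and a sum of $m$ of them has second moment at most $m\sigma^2$. Now $M\bar n_t$ is a sum of $M$ errors and $M_i\sum_{\tau=s}^{t-1}n_\tau^i$ is a sum of $(t-s)M_i$ errors, so
\begin{equation}\label{eq:noise}
\E\|\bar n_t\|^2\le\frac{\sigma^2}{M},
\qquad
\rms{\sum_{\tau=s}^{t-1}n_\tau}^2\le\sum_{i=1}^Np_i\frac{(t-s)\sigma^2}{M_i}=\frac{(t-s)N\sigma^2}{M}.
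\end{equation}

\begin{lemma}\label{lem}
Under Assumption~\ref{ass}, with $w=2k-1$,
\begin{equation}\label{eq:key}
R\le\gamma\Big(w\zeta+wLR+\sigma\sqrt{wN/M}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Choose $t$ attaining the maximum $R$, take $s$ from \eqref{eq:window}, and put $u=-\gamma\sum_{\tau=s}^{t-1}(h_\tau+b_\tau+n_\tau)$. The vector $x_t^i-u^i=\hat x_s-\gamma\sum_{\tau=s}^{t-1}g_\tau$ does not depend on $i$, so $x_t-\hat x_t=u-\bar u$. Hence $R\le\rms{u}$ by \eqref{eq:pyth}. Since $t-s\le w$, the triangle inequality and \eqref{eq:noise} bound $\rms{u}$ by the right-hand side of \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
By \eqref{eq:mean}, $\hat x_{t+1}=\hat x_t-\gamma(g_t+\bar b_t+\bar n_t)$. Given the samples drawn before step $t$, the vectors $g_t$ and $\bar b_t$ are fixed and $\bar n_t$ has mean zero. As $f$ is $L$-smooth and $\gamma L\le1$,
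\begin{align*}
\E f(\hat x_{t+1})-\E f(\hat x_t)
&\le-\gamma\,\E\langle g_t,g_t+\bar b_t\rangle+\frac\gamma2\,\E\|g_t+\bar b_t\|^2+\frac{L\gamma^2}{2}\,\E\|\bar n_t\|^2\\
&=-\frac\gamma2\,\E\|g_t\|^2+\frac\gamma2\,\E\|\bar b_t\|^2+\frac{L\gamma^2}{2}\,\E\|\bar n_t\|^2 .
\end{align*}
Here $\E\|\bar b_t\|^2\le L^2R^2$ by \eqref{eq:pyth}, and $\E\|\bar n_t\|^2\le\sigma^2/M$ by \eqref{eq:noise}. Summing over $t<T$ gives
\begin{equation}\label{eq:descent}
\frac1T\sum_{t=0}^{T-1}\E\|g_t\|^2\le\frac{2(f(\hat x_0)-f^*)}{T\gamma}+L^2R^2+\frac{\gamma L\sigma^2}{M}.
\end{equation}
Finally, square \eqref{eq:key}, using $w\le2k$ and $(a+b+c)^2\le4(a^2+b^2+c^2)$:
\[
R^2\le16\gamma^2k^2L^2R^2+8\gamma^2kV .
\]
Since $4\gamma kL<1$, this gives $L^2R^2\le D_2V$, and \eqref{eq:main} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The first lower bound on $T$ gives $16\gamma^2k^2L^2\le1/3$, so Theorem~\ref{thm} applies and $D_2\le12\gamma^2L^2k$. The second then gives
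\[
D_2V\le\frac{12ML^2kV}{\sigma^2T}\le\frac{\sigma L}{\sqrt{TM}} .
\]
The other two terms in \eqref{eq:main} equal $2\sigma(f(\hat x_0)-f^*)/\sqrt{TM}$ and $\sigma L/\sqrt{TM}$. Adding the three proves the claim.
\end{proof}

\end{document}
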